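\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\begin{center}
{\bf\Large The critical gain of a viscoelastic wave equation}\\[2mm]
{\bf\Large with a slowly modulated delay in the internal feedback}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\noindent{\bf Abstract:} We study a viscoelastic wave equation with friction $a_0u_t$, $a_0>0$, and delayed feedback $a_1u_t(t-\tau(t))$. General decay is known for bounded delays with $\tau'\le d<1$ when $|a_1|<\sqrt{1-d}\,a_0$. For periodic delays $\tau(t)=P\theta(t/P)$ with $\theta'<1$, we prove it when $|a_1|<a_*(\theta)$ and $P$ is large, where $a_*(\theta)\ge a_0$ is smallest for constant $\theta$. If $\theta$ is smooth and the circle map $s\mapsto s-\theta(s)$ has a Diophantine rotation number, we express $a_*(\theta)$ through geometric means of the impedance. For rapidly decaying kernels this value is sharp: above it, the problem is exponentially unstable for all large $P$. We also show that if $\tau'$ stays in a compact subinterval of $(0,1)$ and $\tau''\to0$, then the energy decays for every real $a_1$.
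\end{quote}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{P}
\left\{\begin{array}{ll}
\displaystyle u_{tt}-\Delta u+\int_0^tg(t-s)\Delta u(s)\dd s&\\[2mm]
\qquad\qquad+a_0u_t(t)+a_1u_t(t-\tau(t))=0&\text{in }\Omega\times(0,\infty),\\[1mm]
u=0&\text{on }\partial\Omega\times(0,\infty),\\[1mm]
u(0)=u_0,\quad u_t(0)=u_1&\text{in }\Omega,\\[1mm]
u_t=f_0&\text{in }\Omega\times(-\tau(0),0).
\end{array}\right.
\end{equation}
Here $\Omega\subset\R^N$ is a bounded domain, $a_0>0$, the gain $a_1$ is real, and $\tau(t)>0$.

When $a_1=0$, the decay of the energy is governed by the relaxation function $g$. Cavalcanti et al. \cite{CDS} obtained exponential decay for exponential kernels, and Messaoudi \cite{Me} obtained a general rate under the condition $g'\le-\xi(t)g$.

For a constant delay and $g\equiv0$, Nicaise and Pignotti \cite{NP1} proved stability for $0\le a_1<a_0$ and found destabilizing delays for $a_1\ge a_0$. Kirane and Said-Houari \cite{KS} proved general decay with memory for $0\le a_1\le a_0$. Memory alone compensates a small delayed term \cite{ANP,DY}.

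For a bounded variable delay with $\tau'\le d<1$, Nicaise and Pignotti \cite{NP2} (for $g\equiv0$) and Liu \cite{Liu} (for \eqref{P}) proved decay under the condition
\begin{equation}\label{liu}
|a_1|<\sqrt{1-d}\,a_0 .
\end{equation}
For related models, Continelli and Pignotti \cite{CP} removed all assumptions on $\tau'$. For a constant gain, their condition requires $|a_1|$ to be exponentially small in $\sup\tau$. See also \cite{CBP} for delayed sources.

In \eqref{liu} the motion of the delay appears only as a cost. We ask what its true effect on the admissible gain is. A moving delay multiplies frequencies by the Doppler factor $1-\tau'$, while each mode of \eqref{P} responds strongly only near its own frequency. So the motion can carry a signal out of resonance, and this is visible only over many passages through the feedback loop.

Our main result determines the limit, as $P\to\infty$, of the critical gain for the periodic delays $\tau(t)=P\theta(t/P)$. When $\theta$ is smooth, the rotation number of $s-\theta(s)$ is Diophantine and $t\xi(t)\to\infty$, we prove decay below the explicit number \eqref{formula} and exponential instability above it. This number is at least $a_0$ and contains no factor $\sqrt{1-d}$. The decay argument covers all the kernels of \cite{Liu}. It also shows that no restriction on $a_1$ is needed when the delay grows at a positive, slowly changing speed.

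Several ideas come from earlier work. M\"uller, Otto and Radons \cite{MOR} classified periodic delays in ordinary delay equations by the circle map $t-\tau(t)$, distinguishing locked from quasi-periodic delays. The associated Doppler mechanism is described in \cite{MOR2}. Stabilization by \emph{fast} modulation of a delay is a different effect, based on averaging \cite{GJUS,MVN}. The spectrum for long constant delays is described in \cite{LWY}. For one mode, no memory and an exactly proportional delay, decay for every $a_1$ follows from Iserles' criterion for the pantograph equation \cite{Is}. Definition \eqref{beta} is modelled on spectral radius formulas for weighted shifts \cite{An}. We know of no earlier determination of the critical gain for a slowly modulated delay. There are two difficulties. The upper estimates must be uniform in the spatial frequency, and the loop operator is not normal, so large norms of its powers do not by themselves give instability.

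Section \ref{s2} contains the assumptions and statements. Decay is proved in Section \ref{s3} and instability in Section \ref{s4}.

\section{Preliminaries and main results}\label{s2}

Let $\lambda_k=\mu_k^2$, $0<\mu_1\le\mu_2\le\cdots$, be the Dirichlet eigenvalues of $-\Delta$, with orthonormal eigenfunctions $w_k$. The letters $C,c$ denote positive constants. We use the hypotheses of \cite{Liu} on $g$, and also allow $g\equiv0$.
\begin{quote}
(G1) $g\in C^1([0,\infty))$, $g\ge0$, and $l:=1-\int_0^\infty g\dd s>0$.

(G2) $g'\le-\xi g$ for a positive, non-increasing, differentiable function $\xi$ with $\int_0^\infty\xi\dd s=\infty$.
\end{quote}
These are assumed throughout. For instability we add
\begin{quote}
(G3) $t\xi(t)\to\infty$ as $t\to\infty$,
\end{quote}
which admits exponential and stretched exponential decay of $g$.

All our delays are of class $C^2$ and satisfy $\tau\ge\tau_0>0$ and $\tau'\le d<1$. We write $\phi(t)=t-\tau(t)$. For $u_0\in H_0^1(\Omega)$, $u_1\in L^2(\Omega)$ and $f_0\in L^2(\Omega\times(-\tau(0),0))$, problem \eqref{P} has a unique weak solution in $C([0,\infty);H^1_0)\cap C^1([0,\infty);L^2)$. It is obtained by solving \eqref{forced} below in steps of length $\tau_0$. Put
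\begin{align*}
(g\circ\nabla u)(t)&=\int_0^tg(t-s)\|\nabla u(t)-\nabla u(s)\|^2\dd s,\\
E_0(t)&=\frac12\|u_t\|^2+\frac12\Big(1-\int_0^tg\dd s\Big)\|\nabla u\|^2+\frac12\,g\circ\nabla u,\\
E(t)&=E_0(t)+\frac12\int_{\phi(t)}^t\|u_t(s)\|^2\dd s,
\end{align*}
with norms in $L^2(\Omega)$. For bounded delays, $E$ is equivalent to the energy of \cite{Liu}. \emph{General decay} means that there are $K,\sigma>0$ such that all solutions satisfy
\begin{equation}\label{decay}
E(t)\le KE(0)\exp\Big(-\sigma\int_0^t\xi(s)\dd s\Big),\qquad t\ge0.
\end{equation}

With $\hat g(\omega)=\int_0^\infty e^{-i\omega t}g(t)\dd t$, the impedance of the $k$th mode and its inverse are
\[
Z_k(\omega)=a_0+i\omega+\lambda_k\frac{1-\hat g(\omega)}{i\omega},\qquad H_k(\omega)=\frac1{Z_k(\omega)},\qquad H_k(0)=0.
\]
Let $\varphi\in C^1(\R)$ have its derivative between two positive constants. Write $\varphi^j$ for its iterates and $J_j=(\varphi^j)'$, with $J_0=1$. Define
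\begin{equation}\label{beta}
\beta_n(\varphi)=\sup_{k\ge1}\ \sup_{\omega,s\in\R}\ J_n(s)^{-1/2}\prod_{j=0}^{n-1}\Big|H_k\Big(\frac{\omega}{J_j(s)}\Big)\Big|.
\end{equation}
The chain rule gives $\beta_{n+m}\le\beta_n\beta_m$.

A \emph{profile} is a positive, $1$-periodic function $\theta\in C^2(\R)$ with $\theta'<1$. Given a profile, we set
\begin{gather*}
\tau_P(t)=P\theta(t/P),\qquad \varphi(s)=s-\theta(s),\\
a_*(\theta)=\lim_{n\to\infty}\beta_n(\varphi)^{-1/n}=\sup_n\beta_n(\varphi)^{-1/n}\in(0,\infty].
\end{gather*}
The range of $\tau_P'$ does not depend on $P$. It is $\tau_P''$ that becomes small as $P\to\infty$.

\begin{theorem}\label{th1}
Let $\theta$ be a profile and $0<A<a_*(\theta)$. There is $P_0$ such that \eqref{decay} holds for $\tau=\tau_P$ whenever $P\ge P_0$ and $|a_1|\le A$. Moreover,
\begin{equation}\label{lower}
a_*(\theta)\ge\inf_{k\ge1,\ \omega>0}|Z_k(\omega)|\ge a_0 .
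\end{equation}
For constant $\theta$ the first inequality is an equality, and $a_*(\theta)\le a_0+g(0)$.
\end{theorem}

We call $\alpha=\lim_n(s-\varphi^n(s))/n>0$ the rotation number of the profile. It is Diophantine if $\operatorname{dist}(n\alpha,\mathbb Z)\ge cn^{-C}$ for all $n\ge1$. If $\theta\in C^\infty$ and $\alpha$ is Diophantine, the Herman--Yoccoz theorem \cite{He2,Yo} gives an increasing $C^\infty$ diffeomorphism $\psi$ of $\R$ with
\begin{equation}\label{conj}
\psi\circ\varphi=\psi-\alpha,\qquad\psi(s+1)=\psi(s)+1,\qquad\psi(0)=0.
\end{equation}
Our main theorem evaluates $a_*$ in this case and shows that it is optimal.

\begin{theorem}\label{th2}
Let $\theta$ be a $C^\infty$ profile with Diophantine rotation number. Then
\begin{equation}\label{formula}
a_*(\theta)=\inf_{k\ge1,\ \eta>0}\ \exp\int_0^1\log\big|Z_k(\eta\psi'(s))\big|\,\psi'(s)\dd s<\infty .
\end{equation}
If {\rm(G3)} holds and $|a_1|>a_*(\theta)$, then for every sufficiently large $P$ problem \eqref{P} with $\tau=\tau_P$ has a solution with
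$\limsup_{t\to\infty}t^{-1}\log E(t)>0$.
\end{theorem}

Define the \emph{critical gain} $a_c(P)$ as the supremum of the numbers $A$ such that general decay holds for $\tau=\tau_P$ and every $|a_1|<A$.

\begin{corollary}\label{cor}
Assume {\rm(G3)}. Let $\theta_0\in C^\infty(\R)$ be $1$-periodic with $\theta_0'<1$. For almost every $b>-\min\theta_0$, the profile $\theta=b+\theta_0$ satisfies
\[
\lim_{P\to\infty}a_c(P)=a_*(\theta),
\]
and this limit is finite, and given by \eqref{formula}, exactly when the rotation number is irrational.
\end{corollary}

The irrational case occurs for a set of $b$ of positive measure \cite{He1}. Our last result concerns growing delays.

\begin{theorem}\label{th3}
Let $\tau\in C^2([0,\infty))$ be positive, with
\[
\tau'\le d<1,\qquad\liminf_{t\to\infty}\tau'(t)>0,\qquad\lim_{t\to\infty}\tau''(t)=0.
\]
For every $a_1\in\R$ and $\Gamma>0$ there is $K$ such that all solutions of \eqref{P} satisfy
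\begin{equation}\label{grow}
E(t)\le KE(0)\exp\Big(-\sigma\int_0^t\min\Big\{\xi(s),\frac{\Gamma}{1+s}\Big\}\dd s\Big),\qquad t\ge0.
\end{equation}
Here $\sigma>0$ does not depend on $a_1$, $\tau$ or $\Gamma$.
\end{theorem}

\begin{remark}\rm
With $d=\max\theta'$ we have $\beta_1^{-1}=\sqrt{1-d}\,\inf|Z_k|$. Thus \eqref{liu} corresponds to a single passage through the loop. For $g\equiv0$, formula \eqref{formula} becomes
\[
\log a_*(\theta)=\min_{\eta>0}\frac12\int_0^1\log\Big[a_0^2+\lambda_1\Big(\eta\psi'-\frac1{\eta\psi'}\Big)^2\Big]\psi'\dd s .
\]
In this case $a_*(\theta)>a_0$ unless $\theta$ is constant.
\end{remark}

\begin{remark}\rm
The integral in \eqref{grow} diverges as $t\to\infty$. Indeed, either the minimum is eventually $\xi$, or it is at least $\Gamma/(1+t)$ on $[t/2,t]$ for arbitrarily large $t$. For $\xi(t)=a/(1+t)$ we recover \eqref{decay}. Under (G3) the energy decays faster than every power of $t$.
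\end{remark}

\begin{remark}\rm
We give no estimate of $P_0$. Sharpness is not claimed without (G3), nor for the exceptional values of $b$ in Corollary \ref{cor}.
\end{remark}

\section{General decay of the solution}\label{s3}

We begin with the undelayed Dirichlet problem
\begin{equation}\label{forced}
u_{tt}-\Delta u+\int_0^tg(t-s)\Delta u(s)\dd s+a_0u_t=f.
\end{equation}
The first lemma adapts the Lyapunov argument of \cite{Liu,Me}.

\begin{lemma}\label{l1}
There are $\sigma_0,C>0$ such that, for any measurable $\xi_1$ with $0\le\xi_1\le\xi$ and $W(t)=\exp(\sigma_0\int_0^t\xi_1)$, solutions of \eqref{forced} satisfy
\begin{equation}\label{weighted}
W(t)E_0(t)+\int_0^tW\|u_t\|^2\dd s\le C\Big(E_0(0)+\int_0^tW\|f\|^2\dd s\Big).
\end{equation}
\end{lemma}

{\bf Proof.} We may work with finitely many modes and pass to the limit. Since $g'(t-s)\le-\xi(t)g(t-s)$,
\begin{align*}
E_0'&=\tfrac12\,g'\circ\nabla u-\tfrac12g\|\nabla u\|^2-a_0\|u_t\|^2+(f,u_t)\\
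&\le-\tfrac12\xi\,g\circ\nabla u-\tfrac12a_0\|u_t\|^2+C\|f\|^2.
\end{align*}
For $I=(u,u_t)$, the Young and Poincar\'e inequalities give $|I|\le N_1E_0$ and
\begin{align*}
I'={}&\|u_t\|^2-\Big(1-\int_0^tg\dd s\Big)\|\nabla u\|^2+(u,f-a_0u_t)\\
&+\int_0^tg(t-s)\big(\nabla u(t),\nabla u(s)-\nabla u(t)\big)\dd s\\
\le{}&-lE_0+C\big(\|u_t\|^2+g\circ\nabla u+\|f\|^2\big).
\end{align*}
The functional $F=N_2E_0+\xi(I+N_1E_0)$ is equivalent to $E_0$. Since $\xi'\le0$, for large $N_2$ and then small $\sigma_0$ we get
\[
F'\le-\sigma_0\xi F-\|u_t\|^2+C\|f\|^2.
\]
Integrating $(WF)'$ proves \eqref{weighted}. \hfill$\Box$

\medskip
Let $X=L^2(0,\infty;L^2(\Omega))$, with functions extended by zero to $t<0$. By Lemma \ref{l1}, the causal map $\cH:f\mapsto u_t$, for zero initial data, is bounded on $X$. Taking Laplace transforms shows that it acts on the $k$th mode as the Fourier multiplier $\cH_k=H_k(D)$, where $D=-i\partial_t$. Put
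\[
C_\phi v=v\circ\phi,\qquad T=\cH C_\phi,
\]
and let $r(T)$ be the spectral radius of $T$ on $X$.

\begin{lemma}\label{l2}
Let $W$ be as in Lemma \ref{l1}, extended by $1$ to $t<0$, and suppose that $W(t)\le CW(\phi(t))$ for $t\ge0$. If $|a_1|r(T)<1$, then solutions of \eqref{P} satisfy $E(t)\le KE(0)W(t)^{-\vartheta}$ for some $K>0$ and $\vartheta\in(0,1)$. If $r(T)=0$, one can take $\vartheta=1/2$.
\end{lemma}

{\bf Proof.} Let $X_\vartheta$ be the analogue of $X$ with the measure $W^\vartheta\dd t$. By \eqref{weighted} and $\phi'\ge1-d$, both $\cH$ and $C_\phi$ are bounded on $X_\vartheta$ for $0\le\vartheta\le1$. Interpolation with change of measure \cite{SW} gives
\[
\|T^n\|_{X_\vartheta}\le\|T^n\|_X^{1-\vartheta}\|T\|_{X_1}^{n\vartheta}.
\]
Hence $a_1T$ has spectral radius less than $1$ on $X_\vartheta$ for small $\vartheta$, and for $\vartheta=1/2$ if $r(T)=0$.

The function $v=u_t1_{t>0}$ solves $v=v_0-a_1Tv$. Here $v_0$ is the velocity for \eqref{forced} with data $u_0,u_1$ and the compactly supported source $-a_1f_0(\phi(t))1_{\phi(t)<0}$. Each application of $T$ moves the beginning of the support forward by at least $\tau_0$. Therefore $v=\sum_n(-a_1T)^nv_0$, and $\|v\|_{X_\vartheta}^2\le CE(0)$.

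Now apply \eqref{weighted} with $\vartheta\xi_1$ and $f=-a_1u_t\circ\phi$. This gives $W^\vartheta E_0\le CE(0)$. Finally, $\int_{\phi(t)}^t\|u_t\|^2\dd s\le CE(0)W(\phi(t))^{-\vartheta}\le CE(0)W(t)^{-\vartheta}$. \hfill$\Box$

\begin{lemma}\label{l3}
Put $\gamma=a_0+g(0)$. Then $\re Z_k\ge a_0$, and
\begin{gather}
|H_k(\mu_k\zeta)|\le C\min\{|\zeta|,|\zeta|^{-1}\}\quad\text{uniformly in }k,\label{band}\\
\lim_{k\to\infty}\ \sup_{\omega\ge0}\Big|H_k(\omega)-\frac1{\gamma+2i(\omega-\mu_k)}\Big|=0.\label{high}
\end{gather}
The functions $H_k$ are uniformly equicontinuous on $\R$.
\end{lemma}

{\bf Proof.} Since $H_k(-\omega)=\overline{H_k(\omega)}$, take $\omega=\mu_k\zeta>0$. Integration by parts gives
\begin{align*}
Z_k(\omega)&=a_0+i\mu_k\Big(\zeta-\frac{1-\hat g(\omega)}\zeta\Big)\\
&=a_0+i(\omega-\mu_k)\Big(1+\frac1\zeta\Big)+\frac{g(0)+\widehat{g'}(\omega)}{\zeta^2}.
\end{align*}
As $|\widehat{g'}|\le g(0)$, we have $\re Z_k\ge a_0$. As $l\le|1-\hat g|\le2$, for $\zeta\notin[\sqrt{l/2},2]$ we have
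\[
|Z_k|\ge|Z_k-a_0|\ge\tfrac12l\mu_k\max\{\zeta,\zeta^{-1}\}.
\]
These two bounds prove \eqref{band}.

Fix $A>0$. Since $g'\in L^1$, we have $\widehat{g'}(\omega)\to0$ at infinity. So $Z_k-\gamma-2i(\omega-\mu_k)\to0$ uniformly for $|\omega-\mu_k|\le A$. For the remaining $\omega$, the formulas above bound both terms in \eqref{high} by $1/A+o(1)$. This proves \eqref{high}. Equicontinuity follows, because each $H_k$ is continuous and vanishes at infinity. \hfill$\Box$

\medskip
The next lemma is the main upper estimate.

\begin{lemma}\label{l4}
Given $n\ge1$, $\kappa>1$ and $\delta\in(0,1)$, there is $\varepsilon_0>0$ with the following property. If $\phi\in C^1(\R)$, $\kappa^{-1}\le\phi'\le\kappa$, and $\phi'$ has Lipschitz constant at most $\varepsilon_0$, then
\[
\sup_k\|(\cH_kC_\phi)^n\|_{L^2(\R)\to L^2(\R)}\le\beta_n(\phi)+\delta .
\]
\end{lemma}

{\bf Proof.} It suffices to obtain an error $C\delta$, with $C$ independent of $\delta$, $k$ and $\phi$. Here $J_j=(\phi^j)'$.

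\emph{Step 1: localization in time.} Convolve $H_k$ with the Fej\'er kernel whose Fourier transform is supported in $[-R,R]$, and call the resulting multiplier $\cH_k^R$. By equicontinuity we can fix $R$ so that $\|\cH_k-\cH_k^R\|\le\delta$ for all $k$. The convolution kernel of $\cH_k^R$ is supported in $[-R,R]$.

Put $R'=n\kappa^nR$ and $L=R'/\delta$. For $a\in\R$ let $I_a=[a,a+L]$ and $I_a'=[a-R',a+L+R']$. On $I_a$, the function $(\cH_k^RC_\phi)^nv$ depends only on the values of $v$ on $\phi^n(I_a')$. The $j$th factor $C_\phi$ from the left is evaluated only on $\phi^{j-1}(I_a')$. Let $\phi_j$ be the $C^1$ function that equals $\phi$ on this interval and is affine on each side of it. With $q_j=\phi'(\phi^{j-1}(a))$,
\[
\|\phi_j'-q_j\|_\infty\le\varepsilon_1:=\varepsilon_0\kappa^n(L+2R'),\qquad q_1\cdots q_j=J_j(a).
\]
For $Y_{k,a}=\cH_kC_{\phi_1}\cdots\cH_kC_{\phi_n}$ we obtain
\[
\|1_{I_a}(\cH_k^RC_\phi)^nv\|\le(\|Y_{k,a}\|+C\delta)\,\|1_{\phi^n(I_a')}v\|.
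\]
Square and integrate in $a$. Since $(L+2R')/L=1+2\delta$, this yields
\begin{equation}\label{loc}
\|(\cH_kC_\phi)^n\|\le\sup_a\|Y_{k,a}\|+C\delta .
\end{equation}

\emph{Step 2: finitely many majorants.} We construct a finite family of functions $M\ge\delta$, independent of $\phi$, each equal to a constant plus a Schwartz function. For each $k$, one of them will satisfy
\begin{equation}\label{maj}
|H_k(\mu_k\zeta)|\le M(\zeta),\qquad
J_n(a)^{-1/2}\prod_{j=0}^{n-1}M\Big(\frac\zeta{J_j(a)}\Big)\le\beta_n(\phi)+C\delta
\end{equation}
for all $\zeta$ and $a$.

By \eqref{high}, there are $k_0$ and $\delta'>0$ such that $|H_{k_0}(\mu_{k_0}\zeta)|\ge\gamma^{-1}-\delta$ for $|\log\zeta|\le2\delta'$. Take $M=\delta+\chi/\gamma$, where $0\le\chi\le1$ is smooth, equals $1$ near $\pm1$, and is supported in $\{|\log|\zeta||\le\delta'\}$. By \eqref{high}, the first inequality in \eqref{maj} holds for all large $k$.

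If $\chi(\zeta/J_j(a))=0$ for some $j<n$, the product in \eqref{maj} is at most $C\delta$. Otherwise $|\log J_j(a)|\le2\delta'$ for all $j<n$, because $J_0=1$. The $j$th factor is then at most $|H_{k_0}(\mu_{k_0}/J_j(a))|+2\delta$. In both cases the second inequality holds.

For each of the finitely many remaining $k$, choose $M$ with $\delta\le M(\zeta)-|H_k(\mu_k\zeta)|\le3\delta$.

\emph{Step 3: the Doppler shift.} Write $M=\text{const}+\hat m$. For $\mu>0$, the operator $C_{\phi_j}M(D/\mu)C_{\phi_j}^{-1}-M(D/(q_j\mu))$ has the kernel
\[
\mu\,m\big(\mu(\phi_j(t)-\phi_j(s))\big)\phi_j'(s)-\mu q_j\,m\big(\mu q_j(t-s)\big).
\]
By the mean value theorem, its modulus is at most $C_M\varepsilon_1\mu(1+\mu|t-s|)^{-2}$. The operator therefore has norm $O(\varepsilon_1)$, uniformly in $\mu$.

By \eqref{maj}, $\cH_k=M(D/\mu_k)Q$ for a Fourier multiplier $Q$ of norm at most $1$. Moving every factor $M$ to the left gives
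\[
Y_{k,a}=\Big[\prod_{j=0}^{n-1}M\Big(\frac D{\mu_kJ_j(a)}\Big)\Big]QC_{\phi_1}\cdots QC_{\phi_n}+O(\varepsilon_1).
\]
The error is uniform in $k$ and $a$, since only finitely many $M$ occur. Also $\|C_{\phi_j}\|\le q_j^{-1/2}+C\varepsilon_1$. Thus $\|Y_{k,a}\|\le\beta_n(\phi)+C\delta+O(\varepsilon_1)$. Take $\varepsilon_0$ small and use \eqref{loc}. \hfill$\Box$

\begin{lemma}\label{l5}
Let $\kappa^{-1}\le\phi'\le\kappa$ on $\R$. Suppose that, for each $t$, every interval of length $1$ contains $\log(\phi^j)'(t)$ for at most $N_0$ indices $j\ge0$. Then $\beta_n(\phi)\le C^ne^{-cn^2}$, where $C,c$ depend on $\phi$ only through $\kappa$ and $N_0$.
\end{lemma}

{\bf Proof.} Put $y=\log(|\omega|/\mu_k)$. By \eqref{band}, the expression in \eqref{beta} is at most $C^n\exp(-\sum_{j<n}|y-\log J_j|)$. At least half of the terms of this sum are at least $n/(4N_0)-1$. \hfill$\Box$

\medskip
We can now prove the two decay theorems.

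\medskip
{\bf Proof of Theorem \ref{th1}.} Choose $n$ and $\delta$ with $A^n(\beta_n(\varphi)+\delta)<1$. For $\tau=\tau_P$ we have $\phi(t)=P\varphi(t/P)$. Hence $\beta_n(\phi)=\beta_n(\varphi)$, the range of $\phi'$ is independent of $P$, and $|\phi''|\le C/P$. Lemma \ref{l4} gives $Ar(T)<1$ for all large $P$. Since $\tau_P$ and $\xi$ are bounded, Lemma \ref{l2} applies with $\xi_1=\xi$ and proves \eqref{decay}.

By \eqref{band}, $|H_k(\mu_k\zeta)|\le C|\zeta|^{\pm1/2}$ for both signs. So $|H_k(\omega)H_k(\omega/J)|\le CJ^{1/2}$ for all $J>0$. Applied to the first and last factors of the product in \eqref{beta}, this absorbs $J_n^{-1/2}$ and gives $\beta_n\le C(\sup_{k,\omega}|H_k|)^{n-2}$. This proves \eqref{lower}. For constant $\theta$ we have $\beta_n=(\sup_{k,\omega}|H_k|)^n$, and the supremum is at least $1/\gamma$ by \eqref{high}. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{th3}.} There is $q<1$ with $1-d\le\phi'(t)\le q$ for large $t$. For large $S$, let $\tilde\phi$ be the $C^1$ function that equals $\phi$ on $[S,\infty)$ and is affine on $(-\infty,S]$. The sequence $\log(\tilde\phi^j)'(t)$ decreases by at least $\log(1/q)$ at each step. Lemma \ref{l5} gives $\beta_n(\tilde\phi)\le C^ne^{-cn^2}$, independently of $S$.

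The functions in $X$ that vanish for $t<S$ form a $T$-invariant subspace, on which $C_\phi=C_{\tilde\phi}$. A power of $T$ maps $X$ into this subspace. Given $n$ and $\delta$, Lemma \ref{l4} applies to $\tilde\phi$ once $S$ is large, so
\[
r(T)^n\le C^ne^{-cn^2}+\delta.
\]
Letting $\delta\to0$ and then $n\to\infty$ gives $r(T)=0$.

Take $\xi_1(t)=\min\{\xi(t),\Gamma/(1+t)\}$. Since $\phi(t)\ge(1-d)t-\tau(0)$, the ratio $W(t)/W(\phi(t))$ is bounded. Lemma \ref{l2} gives \eqref{grow} with $\sigma=\sigma_0/2$. \hfill$\Box$

\section{Instability above the critical gain}\label{s4}

Let $\theta$ be as in Theorem \ref{th2}, and put $\rho=\psi'\circ\psi^{-1}$. This is a smooth positive function on $\T=\R/\mathbb Z$.

\begin{lemma}\label{l6}
Formula \eqref{formula} holds.
\end{lemma}

{\bf Proof.} By \eqref{conj}, $J_j(s)=\rho(y)/\rho(y-j\alpha)$ with $y=\psi(s)$. So $\beta_n$ is comparable, uniformly in $n$, to
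\[
\sup_{k\ge1,\ \eta>0,\ y\in\T}\ \prod_{j=0}^{n-1}\big|H_k(\eta\rho(y-j\alpha))\big|.
\]
The infimum in \eqref{formula} is $A=\inf_{k,\eta}\exp\int_\T\log|Z_k(\eta\rho(y))|\dd y$. Equidistribution of $y-j\alpha$, for fixed $(k,\eta)$, gives $a_*\le A$. Equality is clear if $\rho$ is constant.

Otherwise, there are $n_0$ and $c>0$ such that any $n_0$ consecutive values $\rho(y-j\alpha)$ include two whose ratio exceeds $1+c$. By \eqref{high}, a product of $n_0$ consecutive factors tends to $0$ as $k\to\infty$, uniformly in $\eta$ and $y$. By \eqref{band}, the same holds for fixed $k$ as $\eta\to0$ or $\eta\to\infty$. Outside a compact set of pairs $(k,\eta)$, these products are therefore at most $A^{-n_0}$. On that compact set, the averages of $\log|H_k(\eta\rho(y-j\alpha))|$ converge uniformly in $(k,\eta,y)$. Hence $\lim\beta_n^{1/n}\le1/A$. \hfill$\Box$

\medskip
Now assume (G3) and $|a_1|>a_*(\theta)$. For a mode $k$ and $\eta\ne0$, set
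\begin{gather*}
p_0(y,\eta)=H_k(\eta\rho(y)),\qquad\ell=\log p_0,\\
\ell_0(\eta)=\int_\T\ell(y,\eta)\dd y,\qquad\Lambda=e^{\ell_0},
\end{gather*}
and let $p_0(y,0)=0$. We use the principal logarithm, which is possible because $\re H_k>0$ away from $0$. By Lemma \ref{l6} we can fix $k$ with $\sup|\Lambda|>1/|a_1|$. From now on $T$ acts on this mode only.

By (G3), $g$ decays faster than every power. So $|\Lambda|$ is smooth on $\R\setminus\{0\}$, and by \eqref{band} it tends to $0$ at $0$ and at infinity. By Sard's theorem, it has a regular value
\[
r\in\big(1/|a_1|,\ \sup|\Lambda|\big).
\]
The set $\{|\Lambda|=r\}=\{\eta^1,\dots,\eta^L\}$ is finite and nonempty.

Let $\varepsilon=1/P$, $e_m(y)=e^{2\pi imy}$, $\eta_m=2\pi\varepsilon m$, and $Uw=w(\cdot-\alpha)$. Let $C_b^3$ be the class of functions on $\T\times\R$ with bounded continuous derivatives up to order $3$. For $p\in C_b^3$, define an operator on $L^2(\T)$ by $\Op(p)e_m=p(\cdot,\eta_m)e_m$. If $\hat p_n(\eta)$ are the Fourier coefficients of $p$ in $y$, then $\Op(p)=\sum_ne_n\hat p_n(\varepsilon D_y)$. Termwise estimates give
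\begin{gather}
\|\Op(p)\|\le\sum_n\sup_\eta|\hat p_n|\le C\sup\big(|p|+|\partial_y^2p|\big),\label{op1}\\
\|\Op(p)\Op(q)-\Op(pq)\|\le2\pi\varepsilon\sum_n\sup_\eta|\partial_\eta\hat p_n|\sum_n|n|\sup_\eta|\hat q_n|=O(\varepsilon).\label{op2}
\end{gather}
Estimate \eqref{op1} needs no regularity in $\eta$.

The operator $\cH_k$ is convolution with $h$, where $h(t)w_k$ is the velocity for \eqref{forced} with $f=0$ and data $(0,w_k)$. By Lemma \ref{l1}, (G3) and the equation, $h$ and $h'$ decay faster than every power.

Use $y=\psi(\varepsilon t)$ as the time variable, so that $C_\phi$ becomes $U$. In $\int_0^\infty h(t')v(t-t')\dd t'$, substitute $t'=[\psi^{-1}(y)-\psi^{-1}(y-\varepsilon s)]/\varepsilon$. Then
\[
TV(y)=\int_0^\infty G(y,s)V(y-\alpha-\varepsilon s)\dd s,\qquad G=h(t')\,\partial_st',
\]
and $G$ is $1$-periodic in $y$. For $\re z\ge0$ and $w\in L^2(\T)$, define
\[
T_zw(y)=\int_0^\infty G(y,s)e^{-z\varepsilon s}w(y-\alpha-\varepsilon s)\dd s .
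\]
The next lemma diagonalizes the relevant part of $T_z$ up to an error $O(\varepsilon)$.

\begin{lemma}\label{l7}
There is $R>1$, with $R^{-1}<|\eta^i|<R$ for all $i$, such that the following holds for small $\varepsilon$. Let $\mathcal M=\{m:R^{-1}\le|\eta_m|\le R\}$, and let $\Pi$ be the orthogonal projection onto the span of the $e_m$, $m\in\mathcal M$. There are operators $B$ and $S=\Op(p)U$, with $p\in C_b^3$ independent of $\varepsilon$, such that $B^{\pm1}$ are uniformly bounded and
\begin{gather}
B^{-1}T_zB=S+O(\varepsilon)\quad\text{uniformly for bounded $z$ with }\re z\ge0,\label{nf1}\\
Se_m=\nu_me_m,\quad\nu_m=\Lambda(\eta_m)e^{-2\pi im\alpha}\quad(m\in\mathcal M),\qquad\|S(1-\Pi)\|\le\frac r4.\label{nf2}
\end{gather}
Moreover, $B^{-1}\chi_0B=\chi_0+O(\varepsilon)$ for every fixed $\chi_0\in C^\infty(\T)$.
\end{lemma}

{\bf Proof.} The variable $t'$ is comparable to $s$, and
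\[
t'=s/\rho(y)+O(\varepsilon s^2),\qquad\partial_st'=1/\rho(y)+O(\varepsilon s).
\]
Hence $|Ge^{-z\varepsilon s}-\rho^{-1}h(s/\rho)|\le C\varepsilon(1+s)^{-2}$. It follows that
\begin{equation}\label{Tz}
T_z=\Op(p_0)U+O(\varepsilon).
\end{equation}

We have $H_k(\omega)=i\omega/[\lambda_k(1-\hat g(\omega))-\omega^2+ia_0\omega]$. The denominator has modulus at least $c(1+\omega^2)$, and all derivatives of $\hat g$ are bounded. Thus $H_k^{(j)}(\omega)=O((1+|\omega|)^{-j})$ for $j\le3$, and $(\omega\partial_\omega)^j\log H_k$ is bounded for $j=1,2$. So $p_0\in C_b^3$, and $\partial_y\ell$ and $\partial_y^2\ell$ are bounded.

Since $\alpha$ is Diophantine, Fourier series give a smooth solution $\Xi$ on $\T\times(\R\setminus\{0\})$ of
\[
\Xi(y,\eta)-\Xi(y-\alpha,\eta)=\ell(y,\eta)-\ell_0(\eta).
\]
Take $\chi\in C_c^\infty(\R\setminus\{0\})$ with $0\le\chi\le1$ and $\chi(\eta)=1$ for $R^{-1}\le|\eta|\le R$. Set
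\[
B=\Op(e^{\chi\Xi}),\qquad p=p_0e^{-\chi(\ell-\ell_0)} .
\]
By \eqref{op2}, $B^{-1}=\Op(e^{-\chi\Xi})+O(\varepsilon)$, the assertion about $\chi_0$ holds, and
\[
\Op(p_0)UB=\Op\big(p_0e^{\chi\Xi(y-\alpha,\eta)}\big)U+O(\varepsilon)=B\Op(p)U+O(\varepsilon).
\]
With \eqref{Tz}, this proves \eqref{nf1}.

Where $\chi=1$ we have $p=\Lambda$, which gives the eigenvalues in \eqref{nf2}. Also $|p|+|\partial_y^2p|\le C\min\{|\eta|,|\eta|^{-1}\}$, with $C$ independent of $\chi$ and $R$. So $\|S(1-\Pi)\|\le C/R$ by \eqref{op1}, and it remains to fix $R$ large. \hfill$\Box$

\medskip
Choose $m_0$ with $|\eta_{m_0}-\eta^1|\le2\pi\varepsilon$, and put $\nu_*=\nu_{m_0}$. Then $|\nu_*|=r+O(\varepsilon)$. For $m\notin\mathcal M$ we have $|m-m_0|\ge c/\varepsilon$ and $|(Se_m,e_{m_0})|\le C|m-m_0|^{-2}$. Together with \eqref{nf2}, this gives
\begin{equation}\label{left}
\|(\nu_*-S)^*e_{m_0}\|\le C\varepsilon .
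\end{equation}
We now separate $\nu_*$ from most of the spectrum by a gap much wider than the error in \eqref{nf1}.

\begin{lemma}\label{l8}
Let $A\ge1$. For all sufficiently small $\varepsilon$, there is a closed disc $\mathbb D$ with centre $\nu_*$ and radius at most $2(L+1)A\varepsilon$ such that
\begin{equation}\label{res}
\|w\|\le\frac3{A\varepsilon}\|(\nu-S)w\|,\qquad\nu\in\partial\mathbb D,\quad w\in L^2(\T).
\end{equation}
\end{lemma}

{\bf Proof.} Suppose that $m\in\mathcal M$ and $|\nu_m-\nu_*|\le2(L+1)A\varepsilon$. Since $r$ is a regular value, $\eta_m$ lies within $C_A\varepsilon$ of some $\eta^i$. If two such indices $m,m'$ correspond to the same $\eta^i$, then
\[
|m-m'|\le C_A,\qquad|e^{2\pi i(m-m')\alpha}-1|\le C_A\varepsilon .
\]
As $\alpha$ is irrational, this forces $m=m'$ for small $\varepsilon$. So there are at most $L$ such indices.

One of the annuli $2jA\varepsilon<|\nu-\nu_*|<2(j+1)A\varepsilon$, $0\le j\le L$, therefore contains no $\nu_m$. Let $\partial\mathbb D$ be its middle circle. On this circle, $|\nu|\ge r/2$ and $|\nu-\nu_m|\ge A\varepsilon$ for all $m\in\mathcal M$.

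Put $f=(\nu-S)w$. Applying $1-\Pi$ and using \eqref{nf2} gives $\|(1-\Pi)w\|\le4\|f\|/r$, and hence $\|S(1-\Pi)w\|\le\|f\|$. Applying $\Pi$ then gives $\|\Pi w\|\le2\|f\|/(A\varepsilon)$. This proves \eqref{res} for small $\varepsilon$. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{th2}.} In view of Lemma \ref{l6}, only the instability remains. We take $A$ large and then $\varepsilon$ small. The constants $C$ below depend on neither.

Put $c_0=(2\alpha)^{-1}\log(|a_1|r)>0$. Near $\mathbb D$, choose a holomorphic branch
\[
z=z(\nu)=\alpha^{-1}\log(-a_1\nu),\qquad|\operatorname{Im}z|\le2\pi/\alpha .
\]
For small $\varepsilon$ it is uniformly bounded, and $\re z>c_0$. Write $z_*=z(\nu_*)$.

In the variable $y$, the history interval is $(-\alpha,0)$. Fix a real $\chi_0\in C_c^\infty((-\min\{\alpha,1\},0))$ with integral $1$. Consider the complex solution of \eqref{P} with $u_0=u_1=0$ and history $f_0=F(y)w_k$, where
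\[
F(y)=e^{z_*y}\chi_0(y)(Be_{m_0})(y).
\]
Write its velocity, including the history, as $V(y)w_k$, and put $V=0$ for $y<-\alpha$. Then $V+a_1TV=F$ on $\R$. We claim that
\begin{equation}\label{claim}
\int_0^\infty e^{-2c_0y}|V(y)|^2\dd y=\infty .
\end{equation}

Suppose that the integral is finite. Then
\[
V_z(y)=\sum_{n\in\mathbb Z}e^{-z(y+n)}V(y+n)
\]
converges absolutely in $L^2(\T)$ and is holomorphic for $\re z>c_0$. Define $F_z$ in the same way. Periodizing the equation gives $V_z+a_1e^{-z\alpha}T_zV_z=F_z$. Hence $\Phi(\nu)=B^{-1}V_{z(\nu)}$ is holomorphic near $\mathbb D$, and
\begin{equation}\label{Phi}
(\nu-B^{-1}T_zB)\Phi(\nu)=\nu B^{-1}F_z .
\end{equation}
The right side has norm at most $C$. For large $A$, the error in \eqref{nf1} can be absorbed in \eqref{res}, so $\|\Phi\|\le C/(A\varepsilon)$ on $\partial\mathbb D$. The maximum principle gives
\[
\|\Phi(\nu_*)\|\le\frac C{A\varepsilon}.
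\]

Take the inner product of \eqref{Phi} at $\nu_*$ with $e_{m_0}$. By \eqref{nf1} and \eqref{left}, the left side has modulus at most $C\varepsilon\|\Phi(\nu_*)\|\le C/A$. Regarding $\chi_0$ as a function on $\T$, we have $F_{z_*}=\chi_0Be_{m_0}$. So the right side has modulus
\[
|\nu_*|\,|(B^{-1}\chi_0Be_{m_0},e_{m_0})|=r+O(\varepsilon).
\]
Fixing $A>2C/r$ gives a contradiction for all small $\varepsilon$. This proves \eqref{claim}.

Since $y=\varepsilon t+O(1)$, the real or the imaginary part of the solution satisfies $\limsup_{t\to\infty}t^{-1}\log E(t)\ge2c_0/P>0$. \hfill$\Box$

\medskip
{\bf Proof of Corollary \ref{cor}.} Put $\varphi_b(s)=s-b-\theta_0(s)$. Tsujii's theorem \cite{Ts} states that, for an orientation preserving $C^3$ circle diffeomorphism $f$, the rotation number of $f+b$ is rational or of Roth type for almost every $b$. Numbers of Roth type are Diophantine. For them, the conclusion follows from Theorems \ref{th1} and \ref{th2}.

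Now fix a rational number $p/q$. Since $\partial_b\varphi_b^q\le-1$, the equation $\varphi_b^q(s)+p=s$ defines $b$ as a smooth function of $s$. Its critical points are those where $(\varphi_b^q)'(s)=1$. By Sard's theorem, for almost every $b$ with rotation number $p/q$, all fixed points of $f=\varphi_b^q+p$ satisfy $f'\ne1$. These fixed points exist and are finite in number modulo $1$.

Choose disjoint intervals around the fixed points, periodically, on which $|\log f'|\ge c$. Outside them, $|f(s)-s|$ is bounded below by a positive constant. Every non-constant orbit of $f$ moves monotonically between two adjacent fixed points. Consequently, the sequence $\log J_{qi}(s)=\log(f^i)'(s)$, $i\ge0$, consists of at most two monotone runs with steps of size at least $c$, together with a bounded number of other terms. The bound is independent of $s$.

Since $|\log J_{j+1}-\log J_j|$ is bounded, Lemma \ref{l5} applies and gives $a_*(\theta)=\infty$. Theorem \ref{th1} then gives $a_c(P)\to\infty$. \hfill$\Box$

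\end{document}
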